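# Learning Ordered Nonlinear Components: Concatenation Is Worst-Case Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) supplies one ordered code whose first $n$ coordinates are optimal for every $n$. This is why minimizing the integrated-squared-error (ISE) recovers the principal directions, and the same objective is now widely used with nonlinear networks. In this paper we determine how much of this property survives for continuous autoencoders under uniform reconstruction error. Concatenating separately trained codes gives one ordered code whose first $4n$ coordinates match the best $n$-dimensional autoencoder for every $n$. We prove that no factor below 4 is possible, even if the error may grow by an arbitrarily large factor. More precisely, there are data sets on which no hierarchy of latent spaces saves more than two coordinates per block over concatenation. As a consequence, ordering can degrade the error rate $e^{-n}$ to $e^{-n/4}$, and no further. In addition, we show that $2n+1$ coordinates suffice to match Lipschitz-stable autoencoders up to a constant.

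*Key words:* Autoencoders, Integrated-squared-error, Manifold widths, Nested dropout, Nonlinear PCA, Rational homology

## 1 Introduction

Principal subspaces are nested, so a single PCA code can be truncated to any length without loss of optimality. Ahn, Oh and Choi [1] turned this fact into a learning principle. Their integrated-squared-error is a positive combination of the reconstruction errors of all prefixes of a code, and its minimizers minimize every term at once. Objectives of this form are used with nonlinear networks in hierarchical nonlinear PCA [20], nested dropout [19] and Matryoshka representation learning [15]. The hope is that one ordered network can replace a family of separately trained ones.

The theory behind this hope concerns linear models [1, 19, 22]. Exact nesting is known to fail for other subspace criteria [21] and for sign-quantized codes [13], and difficulties in training hierarchical autoencoders are reported in [23]. Topological lower bounds for autoencoders [4, 16] treat one bottleneck at a time. The theory of projected embeddings [2] asks how many coordinates must be added to a *given* map to make it injective. None of this tells us what a hierarchy costs when all encoders and decoders may be redesigned freely. For codes measured in bits, the cost under squared error is at most half a bit per sample [17].

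In this paper we answer the question for continuous autoencoders under uniform error. The worst-case cost is exactly a factor of four in latent dimension, and no constant loss of accuracy reduces it. The upper bound and the number 4 come from the classical doubling strategy for online bidding [7]. Our contribution is the converse: on suitable data, *every* hierarchical code is as long as a concatenation of separate codes, up to two coordinates per block. This remains true if the latent spaces are arbitrary polyhedra joined by arbitrary continuous maps. To our knowledge, no lower bound on the cost of a hierarchy was previously known in this setting.

Sec. 2 recalls the linear theory and the nonlinear benchmark, and Sec. 3 states the results. Sec. 4 describes concatenation and derives its optimality from a structure theorem. Stable autoencoders are treated in Sec. 5. Sec. 6 gives a worked example and Sec. 7 concludes. The structure theorem is proved in the Appendix.

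## 2 Linear ISE and Manifold Widths

For a data matrix $\boldsymbol X$, the objective of [1] is

$$\sum_i c_i\|\boldsymbol X-\boldsymbol A\boldsymbol I_i\boldsymbol S\|^2,\qquad c_i>0, \tag{1}$$

where $\boldsymbol I_i$ retains the first $i$ latent coordinates. Its minimum equals the weighted sum of the separately optimized rank-$i$ errors.

For nonlinear maps, the error on a finite sample is uninformative. One generic linear coordinate separates the sample points, and a continuous decoder interpolates them. We therefore measure the error uniformly over the set of possible inputs.

Let $K$ be a compact subset of a real Hilbert space $\mathcal H$. An *$n$-dimensional autoencoder* is a pair of continuous maps $f:K\to\mathbb R^n$ and $g:\mathbb R^n\to\mathcal H$. The optimal error

$$\delta_n(K)=\inf_{f,g}\ \max_{x\in K}\|x-g(f(x))\| \tag{2}$$

is the *manifold width* of DeVore, Howard and Micchelli [9]. In finite dimensions, universal approximation makes it the limiting error of arbitrarily large networks with a bottleneck of size $n$.

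## 3 Ordered Nonlinear Codes

**Definition 1 (Ordered autoencoder)** *An ordered autoencoder consists of continuous functions $s_1,s_2,\ldots:K\to\mathbb R$ and continuous decoders $g_i:\mathbb R^i\to\mathcal H$. Its errors are*

$$e_i=\max_{x\in K}\|x-g_i(s_1(x),\ldots,s_i(x))\|.$$

**Theorem 1 (Main Theorem)**

*(a) Let $K$ be compact, and let $\omega_1\ge\omega_2\ge\cdots$ satisfy $\omega_n>\delta_n(K)$. Some ordered autoencoder has $e_i\le\omega_n$ whenever $i\ge4n$.*

*(b) For every $1\le\mu<4$ and $C\ge1$, there is a compact polyhedron $K$ in a Euclidean space on which every ordered autoencoder has*

$$e_{\lfloor\mu n\rfloor}>C\,\delta_n(K)\quad\text{for some }n.$$

*(c) For every $\alpha>0$, there is a compact $K\subset\ell_2$ with $\delta_n(K)\le\exp(-n^\alpha)$ for all $n$, on which every ordered autoencoder satisfies, for every $\beta>4^{-\alpha}$,*

$$e_i>\exp(-\beta i^\alpha)\quad\text{for infinitely many }i.$$

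*Proof.* See Sec. 4.

The lower bounds follow from a result about a wider class of models.

**Definition 2 (Stacked code)** *A stacked code with $L$ levels consists of compact polyhedra $Y_1,\ldots,Y_L$ and continuous maps*

$$f_j:K\to Y_j,\qquad g_j:Y_j\to\mathcal H,\qquad p_j:Y_{j+1}\to Y_j,$$

*with $f_j=p_j\circ f_{j+1}$ for $j<L$. Its error at level $j$ is $\max_{x\in K}\|x-g_j(f_j(x))\|$.*

Prefixes of an ordered autoencoder form a stacked code in which the $Y_j$ are large cubes and the $p_j$ drop coordinates.

**Definition 3 (Schedule)** *A schedule is a chain of nonempty sets $I_1\subseteq\cdots\subseteq I_L\subseteq\{1,\ldots,L\}$ with $\max I_j\ge j$ for all $j$.*

A schedule describes how to combine $L$ separate codes of increasing accuracy. Level $j$ stores the codes listed in $I_j$, one of which is at least as accurate as code $j$.

**Theorem 2 (Structure Theorem)** *Let $2\le n_1<\cdots<n_L\le d$ be integers, and let $1=\varepsilon_0>\varepsilon_1>\cdots>\varepsilon_L$ be integer powers of $1/2$. There is a compact polyhedron $K\subset\mathbb R^{d+n_1+\cdots+n_L}$, within distance $7\sqrt d$ of the origin, with the following properties.*

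*(i) For each $l$, some $n_l$-dimensional autoencoder with a linear encoder and a piecewise linear decoder has error at most $7\sqrt d\,\varepsilon_l$.*

*(ii) Suppose that a stacked code has $\dim Y_j\le d-L-2$ and error at most $\varepsilon_{j-1}/20$ at every level $j$. Then some schedule satisfies*

$$\sum_{l\in I_j}(n_l-2)\le\dim Y_j,\qquad j=1,\ldots,L. \tag{3}$$

*Proof.* See Appendix.

**Remarks**

- Conversely, concatenating the codes of (i) along any schedule gives dimensions $\sum_{l\in I_j}n_l$ and errors at most $7\sqrt d\,\varepsilon_j$. When the $\varepsilon_l$ decrease quickly, (3) therefore determines the achievable dimensions to within two coordinates per block.
- The ratios $\varepsilon_j/\varepsilon_{j-1}$ are arbitrary. Thus (3) constrains even codes that are far less accurate than those in (i).
- The nonlinear counterpart of the ISE theorem of [1] fails by an unbounded factor. In the proof of (b) with $\mu=1$, put $c_{n_j}=\varepsilon_{j-1}^{-2}$ and make the other weights $c_i$, $i\le n_L$, small. Every ordered autoencoder then has $\sum c_ie_i^2>1/400$, while $\sum c_i\delta_i(K)^2$ can be made arbitrarily small.
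- By (a), the set in (c) admits $e_i\le2\exp(-\lfloor i/4\rfloor^\alpha)$ for $i\ge4$. The constant $4^{-\alpha}$ is therefore sharp.
- The lower bounds allow a separate decoder for each prefix. They apply in particular to a shared decoder acting on zero-padded prefixes, as in (1).

## 4 Concatenation Algorithm

This section gives the optimal construction and deduces Theorem 1 from Theorem 2.

### 4.1 Algorithm Outline

**Algorithm Outline: Concatenation with doubling**

**Training.** For $k=0,1,2,\ldots$, choose a $2^k$-dimensional autoencoder with error at most $\omega_{2^k}$.

**Encoding.** List the resulting codes one after another.

**Decoding.** Decode a prefix from its last complete block.

Given $n$, let $k$ be the least integer with $2^k\ge n$. Block $k$ ends at coordinate $2^{k+1}-1<4n$. This block and all later ones have error at most $\omega_n$, which proves Theorem 1(a).

### 4.2 Optimality of the Factor Four

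We use the standard lower bound for online bidding [7], and include its proof in the form needed here.

**Lemma 1** *For every $1\le\mu<4$ there are positive integers $a,L$ such that no schedule satisfies*

$$\sum_{l\in I_j}(a+l-1)\le\mu(a+j),\qquad j=1,\ldots,L. \tag{4}$$

*Proof.* Fix $\mu<\mu'<4$, and choose $a$ so that $\mu(w+2)\le\mu'w$ for all $w\ge a$. Write $w_l=a+l-1$ and suppose that (4) holds. Put $l_1=\max I_1$, and put $l_{t+1}=\max I_{l_t+1}$ as long as $l_t<L$. This sequence increases strictly and ends at some $l_r=L$.

Let $S_t=w_{l_1}+\cdots+w_{l_t}$ and $S_0=0$. The set $I_{l_t+1}$ contains $l_1,\ldots,l_{t+1}$, so

$$S_{t+1}\le\mu(w_{l_t}+2)\le\mu'(S_t-S_{t-1}).$$

The ratios $u_t=S_{t+1}/S_t>1$ thus satisfy $u_1<4$ and

$$u_t\le\mu'(1-1/u_{t-1})\le(\mu'/4)\,u_{t-1}.$$

Hence $r\le T$ for some $T$ depending only on $\mu'$. Since $S_1\le4(a+1)$, we obtain $L\le S_r\le4^T(a+1)$. Any larger $L$ proves the lemma. ∎

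*Proof of Theorem 1(b).* Take $a,L$ from Lemma 1. Apply Theorem 2 with

$$n_l=2(a+l),\qquad d=4n_L+L+2,\qquad \varepsilon_l\le\frac{\varepsilon_{l-1}}{140\,C\sqrt d}.$$

For the prefixes of lengths $\lfloor\mu n_j\rfloor$, condition (3) would imply (4). Hence, for some $j$,

$$e_{\lfloor\mu n_j\rfloor}>\varepsilon_{j-1}/20\ge7C\sqrt d\,\varepsilon_j\ge C\delta_{n_j}(K).\qquad∎$$

### 4.3 Optimality of the Rate

*Proof of Theorem 1(c).* Write $\omega(t)=\exp(-t^\alpha)$. Choose $1\le\mu_s\uparrow4$, and let $a_s,L_s$ be given by Lemma 1. We construct one block for each $s\ge1$.

First we fix the dimensions. Let $D_s$ be the total ambient dimension of the earlier blocks, with $D_1=0$. For an integer $k_s\ge D_s+2$ and $1\le l\le L_s$, put

$$t_{s,l}=(a_s+l)k_s,\qquad n_{s,l}=t_{s,l}-D_s,\qquad d_s=4t_{s,L_s}+L_s+2.$$

Then $D_{s+1}=D_s+d_s+\sum_ln_{s,l}$. Choose $k_s$ so large that

$$\log\big(280\cdot2^s\sqrt{d_s}\big)\le k_s^\alpha/s,\qquad \omega(t_{s,l}+k_s)\le\tfrac12\omega(t_{s,l})\quad(1\le l\le L_s).$$

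Set $t_{s,L_s+1}=t_{s+1,1}$, which exceeds $t_{s,L_s}+k_s$.

For $0\le l\le L_s$, let $b_{s,l}$ be the largest integer power of $1/2$ not exceeding

$$2^{-s}\omega(t_{s,l+1})\big/\big(7\sqrt{d_s}\big).$$

These numbers decrease strictly in $l$. Apply Theorem 2 with $\varepsilon_l=b_{s,l}/b_{s,0}$, and scale the resulting polyhedron by $b_{s,0}$ to obtain $K_s$. Points of $K_s$ have norm at most $2^{-s}\omega(t_{s,1})$, and its $l$th autoencoder has error at most $2^{-s}\omega(t_{s,l+1})$. The product $K=\prod_sK_s$ is compact in $\ell_2$.

Suppose that $t_{s,l}\le n<t_{s,l+1}$. Store the earlier blocks exactly, use the $l$th autoencoder on block $s$, and reconstruct the later blocks as zero. This uses $t_{s,l}\le n$ coordinates and has error at most $\omega(t_{s,l+1})\le\omega(n)$. For $n<t_{1,1}$ the zero decoder suffices. Thus $\delta_n(K)\le\omega(n)$ for all $n$.

An ordered autoencoder on $K$ induces one on $K_s$, with no larger errors, by fixing the other blocks and projecting the output. Since $n_{s,l}-2\ge(a_s+l-1)k_s$, Theorem 2 and Lemma 1 give a level $j$ such that, with $t=t_{s,j}$,

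$$e_{\lfloor\mu_st\rfloor}>\frac{b_{s,j-1}}{20}\ge\frac{\omega(t)}{280\cdot2^s\sqrt{d_s}}\ge\exp\big(-(1+1/s)t^\alpha\big).$$

As $s\to\infty$, we have $t\to\infty$ and $t/\lfloor\mu_st\rfloor\to1/4$. ∎

## 5 Link with Stable Autoencoders

Cohen, DeVore, Petrova and Wojtaszczyk [8] argue that practical approximation methods should be Lipschitz. If the separate autoencoders have uniformly Lipschitz reconstruction maps, coordinates can be reused and concatenation can be beaten.

**Theorem 3** *For $1\le n\le\bar n$, let $(f_n,g_n)$ be an $n$-dimensional autoencoder with $f_n$ continuous on all of $\mathcal H$. Suppose that $P_n=g_n\circ f_n$ is $\gamma$-Lipschitz, $\gamma\ge1$, and has error less than $\omega_n$ on $K$, where $\omega_n$ is nonincreasing. Then some ordered autoencoder has $e_{2n+1}\le4\gamma\omega_n$ for all $n\le\bar n$.*

*Proof.* Put $n_1=1$, and let $n_{j+1}$ be the least $n\le\bar n$ with $\omega_n\le\omega_{n_j}/(2\gamma)$. Let $n_r$ be the last term. Define $R_{r+1}=\mathrm{id}$ and $R_j=P_{n_j}\circ R_{j+1}$. Downward induction gives, for $x\in K$,

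$$\|R_jx-x\|\le\|P_{n_j}x-x\|+\gamma\|R_{j+1}x-x\|<2\omega_{n_j}. \tag{5}$$

Let $u_j=f_{n_j}\circ R_{j+1}$. Then $R_j=g_{n_j}\circ u_j$ and $u_j=\phi_j\circ u_{j+1}$, where $\phi_j=f_{n_j}\circ g_{n_{j+1}}$.

Embeddings are uniformly dense among the continuous maps from a compact metric space of dimension at most $n$ into $\mathbb R^{2n+1}$ [14, Theorem V.2]. We use this to construct embeddings $E_j:u_j(K)\to\mathbb R^{2n_j+1}$ and decoders $\tilde g_j$ with the following property. For each $i\le j$, applying $\tilde g_i$ to the first $2n_i+1$ coordinates of $E_j\circ u_j$ gives error less than $2\omega_{n_i}$.

Start with any embedding $E_1$. Given $E_j$, let $\tilde g_j$ be $g_{n_j}$ composed with a Tietze extension of $E_j^{-1}$. By (5) it has the required error. Choose $E_{j+1}$ to be an embedding close to $(E_j\circ\phi_j,0)$. By compactness, all earlier strict inequalities persist if it is close enough.

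Use $E_r\circ u_r$ as the encoder. Given $n$, take the largest $n_j\le n$. The first $2n+1$ coordinates then give error less than $2\omega_{n_j}\le4\gamma\omega_n$. ∎

If the autoencoders are linear and the $P_n$ are orthogonal projections, the $u_j$ are linear maps with nested row spaces. No embedding step is then needed, and (5) gives $e_n\le4\omega_n$. The unbounded loss in Theorem 1 is therefore caused by nonlinearity, and not by the uniform norm alone.

## 6 A Worked Example

Take $(n_1,n_2,n_3)=(100,200,400)$ and $d=1000$ in Theorem 2, with rapidly decreasing $\varepsilon_l$. Separate autoencoders with 100, 200 and 400 coordinates reach three successive accuracies.

Consider a stacked code that meets the much weaker accuracies in (ii), with fewer than 198 dimensions at its first level and fewer than 398 at its second. Then (3) forces $I_1=\{1\}$, $I_2=\{1,2\}$ and $I_3=\{1,2,3\}$. Its last level needs at least $98+198+398=694$ dimensions. Concatenation uses 700, although 400 would suffice without the hierarchy.

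## 7 Conclusions

Ordering a linear least-squares code is free. We have shown that ordering a continuous nonlinear code costs exactly a factor of four in dimension in the worst case, and that concatenation is essentially optimal among all hierarchical models.

The result concerns uniform error, and the hard data sets are specially constructed. By Theorem 3, a factor above two at arbitrary loss of accuracy requires benchmark autoencoders with large Lipschitz constants. The exact factor for stable benchmarks remains open, as does the corresponding question for mean squared error under Lipschitz constraints.

## Appendix: Proof of the Structure Theorem

We first construct decoders that cover an $m$-dimensional grid, in a homological sense, using only $m+2$ latent coordinates. The data set consists of points together with codewords that decode near them, and it carries a nonzero homology class. We then show that a stacked code annihilates this class unless a schedule exists.

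Homology and cohomology have rational coefficients unless stated otherwise. We write $|\cdot|$ for the maximum norm of a vector and for the cardinality of a set. Four standard facts are used.

**(F1)** Let $A$ be a finitely generated chain complex of abelian groups in positive degrees. Let $\Gamma(A)$ be the simplicial abelian group whose $k$-simplices are the chain maps from the simplicial chains of $\Delta^k$ to $A$. It has one vertex $0$, and $\pi_k\Gamma(A)=H_k(A;\mathbb Z)$. A cycle is represented by the simplex sending the top face to that cycle and all other faces to zero [12, Sec. III.2]. The Pontryagin ring $H_*(\Gamma(A))$ is the free graded-commutative algebra on $\pi_*\Gamma(A)\otimes\mathbb Q$, through the Hurewicz map [18, Appendix].

**(F2)** If $W$ is a connected CW complex, every positive-degree rational homology class of its reduced suspension $SW$ has a nonzero multiple represented by a map from a sphere [10, Theorem 24.5].

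**(F3)** For a compact polyhedral pair $(P,P')$ in $\mathbb R^{d+\nu}$,

$$H_d(P,P')\cong H^\nu(\mathbb R^{d+\nu}\setminus P',\ \mathbb R^{d+\nu}\setminus P),$$

naturally under inclusions of pairs. This is [5, Theorem VI.8.3], dualized over $\mathbb Q$.

**(F4)** The homology of a finite union of subpolyhedra is computed, naturally, by the Mayer–Vietoris double complex formed from the singular chains of their intersections (see [6, Sec. VII.4]).

### A.1 Rational almost-embeddings

The next lemma is a rational version of the homological almost-embeddings of Goaoc et al. [11]. They showed that modulo 2, some $m$-dimensional complexes require $2m+1$ dimensions. Over $\mathbb Q$ we need only $m+2$, and this saving is what makes (3) sharp.

**Lemma 2** *Let $X$ be a finite cubical complex of dimension at most $m$. There are a compact set $F\subset(-1,1)^{m+2}\times X$ and a class*

$$\theta\in H^{m+2}\big(\mathbb R^{m+2}\times X,\ (\mathbb R^{m+2}\times X)\setminus F\big)$$

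*with the following properties.*

*(i) If $(z,x)$ and $(z,x')$ belong to $F$, then $x$ and $x'$ lie in intersecting closed cells.*

*(ii) For every $x\in X$, the restriction of $\theta$ to $(\mathbb R^{m+2},\mathbb R^{m+2}\setminus[-1,1]^{m+2})\times\{x\}$ is nonzero.*

*Proof.* Put $n=m+1$. Regard the cellular cochains of $X$ as a chain complex $B_k=C^{n-k}(X;\mathbb Z)$, concentrated in degrees $1,\ldots,n$. For a vertex $v$, let $B^v$ be the subcomplex of cochains supported on cells containing $v$. Then $\sum_vB^v=B$. Define

$$W=\bigcup_v\Gamma(B^v)\subset\Gamma(B),$$

and identify $W$ with its geometric realization. Evaluating a simplex on its top face defines a chain map $\mathrm{ev}$ from the reduced cellular chains of $W$ to $B$.

*Step 1: $\mathrm{ev}$ is surjective on rational homology.* Let $A_1,\ldots,A_r$ be subcomplexes of $B$, each spanned by duals of cells. The doubling map $w\mapsto2w$ acts on $\bigcup_i\Gamma(A_i)$. We claim that the reduced homology of this union is finite-dimensional in each degree, and that $\mathrm{ev}$ maps its generalized eigenspace for the eigenvalue 2 isomorphically onto $H_*(\sum_iA_i)$.

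For $r=1$ we use (F1). Doubling multiplies a product of $p$ generators by $2^p$. The eigenspace for 2 is therefore $\pi_*\Gamma(A_1)\otimes\mathbb Q$, which $\mathrm{ev}$ identifies with $H_*(A_1)$.

For $r>1$, let $A'=\sum_{i<r}A_i$. We have

$$\Big(\bigcup_{i<r}\Gamma(A_i)\Big)\cap\Gamma(A_r)=\bigcup_{i<r}\Gamma(A_i\cap A_r),\qquad A'\cap A_r=\sum_{i<r}(A_i\cap A_r).$$

The second identity holds because all these complexes are spanned by subsets of one basis. Thus $\mathrm{ev}$ maps the Mayer–Vietoris sequence of the union to the homology sequence of

$$0\to A'\cap A_r\to A'\oplus A_r\to A'+A_r\to0.$$

Finite dimensionality follows by induction. Passing to a generalized eigenspace preserves exactness, so the five lemma proves the claim.

In particular, some $\zeta\in H_n(W)$ is mapped to the constant cochain $1\in H^0(X)=H_n(B)$.

*Step 2: a class on $W\times X$.* For cells $w$ of $W$ and $\sigma$ of $X$ with $\dim w=k$ and $\dim\sigma=n-k$, put

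$$\theta_0(w\times\sigma)=\iota_k\,\mathrm{ev}(w)(\sigma),\qquad \iota_0=1,\quad \iota_k=(-1)^{k+1}\iota_{k-1}.$$

This is a cocycle, because $\mathrm{ev}(\partial w)(\sigma)=\mathrm{ev}(w)(\partial\sigma)$. For every vertex $v$, its restriction to $W\times\{v\}$ takes the value $\pm1$ on $\zeta$.

For a closed cell $\sigma$, let

$$W_\sigma=\{0\}\cup\bigcup_{v\notin\sigma}\Gamma(B^v).$$

If $v\notin\sigma$, cochains in $B^v$ vanish on all faces of $\sigma$. Hence $\theta_0$ vanishes on $\bigcup_\sigma W_\sigma\times\sigma$. Moreover,

$$W_\sigma\cup W_\tau=W\quad\text{whenever }\sigma\cap\tau=\emptyset. \tag{6}$$

*Step 3: passage to Euclidean space.* Suspending in $W$ gives a class

$$\theta_1\in H^{n+1}(SW\times X,D),\qquad D=\bigcup_\sigma SW_\sigma\times\sigma.$$

The subcomplex $D$ is a deformation retract of an open neighborhood $V$, so we may regard $\theta_1$ as a class relative to $V$.

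By (F2), some based map $u:\mathbb R^{n+1}\cup\{\infty\}\to SW$ represents a nonzero multiple of the suspension of $\zeta$. We may take $u$ constant outside $(-1,1)^{n+1}$. Let $F$ be the complement of $(u\times\mathrm{id})^{-1}(V)$, and let $\theta$ be the pullback of $\theta_1$.

The set $F$ is compact. If $(z,x)\in F$ and $x\in\sigma$, then $u(z)\notin SW_\sigma$. This places $z$ in the open cube and, with (6), proves (i).

The class $\theta$ is nonzero on the sphere over each vertex of $X$. Every point is joined to a vertex by a path, so the same holds over every point. Excising $\infty$ gives (ii). ∎

### A.2 The data set

Let $Q=[0,1]^d$. Put $m_0=0$ and $\Lambda_0=\{0,1\}$. For $1\le l\le L$, put $m_l=n_l-2$, and let $\Lambda_l$ be the set of odd multiples of $\varepsilon_l$ in $[0,1]$. The sets $\Lambda_0,\ldots,\Lambda_L$ are pairwise disjoint. Define

$$\Sigma_l=\{x\in Q:\text{at least }m_l+1\text{ coordinates of }x\text{ lie in }\Lambda_l\},\qquad\Sigma=\bigcup_{l=0}^L\Sigma_l.$$

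Note that $\Sigma_0=\partial Q$.

For $l\ge1$, let $X_l$ be the $m_l$-skeleton of the grid of side $2\varepsilon_l$ in $Q$. We push the complement of the dual skeleton $\Sigma_l$ onto $X_l$, a familiar device in the study of Urysohn widths (compare [3]). For $0<t\le\varepsilon_l$, define $q_t:[0,1]\to[0,1]$ by

$$q_t(\xi)=\lambda+\varepsilon_l\max\{-1,\min\{1,(\xi-\lambda)/t\}\}\qquad(\lambda\in\Lambda_l,\ |\xi-\lambda|\le\varepsilon_l).$$

For $x\notin\Sigma_l$, let $t(x)>0$ be the $(m_l+1)$th smallest of the numbers $\mathrm{dist}(x_i,\Lambda_l)$, and apply $q_{t(x)}$ to each coordinate. All but at most $m_l$ coordinates become even multiples of $\varepsilon_l$. We obtain a continuous map

$$\rho_l:Q\setminus\Sigma_l\to X_l,\qquad|\rho_l(x)-x|\le\varepsilon_l. \tag{7}$$

Apply Lemma 2 to $X_l$ to obtain $F_l$ and $\theta_l$, and put $Z_l=[-1,1]^{n_l}$. There is a piecewise linear map $\pi_l:Z_l\to\mathbb R^d$ such that

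$$|x-\pi_l(z)|\le5\varepsilon_l\quad\text{for all }(z,x)\in F_l. \tag{8}$$

Indeed, each slice $F_l(z)=\{x:(z,x)\in F_l\}$ has diameter at most $4\varepsilon_l$ by Lemma 2(i). Choose a point of the slice, or any point if it is empty. By compactness of $F_l$, this point is within $4.5\varepsilon_l$ of every point of $F_l(z')$ for all $z'$ near $z$. A partition of unity, followed by piecewise linear approximation, gives (8).

Let $\nu=\sum_ln_l$ and $Z=\prod_lZ_l$. Define

$$G=\{(x,z_1,\ldots,z_L)\in Q\times Z:\ |x-\pi_l(z_l)|\le6\varepsilon_l\text{ for all }l\},$$

$$K=\{(x,\kappa z):(x,z)\in G\},\qquad\kappa=\varepsilon_L/\sqrt\nu.$$

These are compact polyhedra, and points of $K$ have Euclidean norm at most $\sqrt d+1\le7\sqrt d$.

Encode $(x,\kappa z)$ as $z_l$ and decode it as $(\pi_l(z_l),0)$, extending $\pi_l$ to $\mathbb R^{n_l}$ by clipping its argument. The error is at most $6\sqrt d\,\varepsilon_l+\varepsilon_L$. This proves Theorem 2(i). From now on we identify $K$ with $G$.

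**Lemma 3** *Let $G_\Sigma=G\cap(\Sigma\times Z)$. The projection $G_\Sigma\to\Sigma$ induces a nonzero map on $H_{d-1}$.*

*Proof.* The set $M=(Q\setminus\Sigma)\times\mathbb R^\nu$ is open in $\mathbb R^{d+\nu}$. Pull $\theta_l$ back to $M$ by the map $(x,z)\mapsto(z_l,\rho_l(x))$. By (7) and (8), points in the preimage of $F_l$ satisfy $z_l\in Z_l$ and $|x-\pi_l(z_l)|\le6\varepsilon_l$. The cup product of the $L$ pullbacks therefore defines a class in $H^\nu(M,M\setminus G)$.

On a fiber $\{x\}\times(\mathbb R^\nu,\mathbb R^\nu\setminus Z)$, this class is a cross product of nonzero classes by Lemma 2(ii). Hence the restriction

$$H^\nu(M,M\setminus G)\to H^\nu(M,M\setminus(Q\times Z))$$

is nonzero. By excision and (F3), so is

$$H_d(G,G_\Sigma)\to H_d(Q\times Z,\Sigma\times Z)\cong H_d(Q,\Sigma).$$

The boundary map $H_d(Q,\Sigma)\to H_{d-1}(\Sigma)$ is injective, since $H_d(Q)=0$. Naturality of the boundary map completes the proof. ∎

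### A.3 Two vanishing statements

Consider a stacked code as in Theorem 2(ii). Write $N_j=\dim Y_j$ and $\eta_j=\varepsilon_{j-1}/20$, so that $\eta_{j+1}\le\eta_j/2$. Let $h_j:Y_j\to\mathbb R^d$ consist of the first $d$ coordinates of $g_j$. Then $|x-h_j(f_j(x,z))|\le\eta_j$ on $G$.

We first make the decoders consistent away from the data. Successively for $j=1,\ldots,L-1$, clip $h_{j+1}(y)$ to the box of radius $2\eta_j$ about $h_j(p_j(y))$. This changes nothing on $f_{j+1}(G)$. Then replace each $h_j$ by a piecewise linear approximation within $\eta_j$. We now have

$$|x-h_j(f_j(x,z))|\le2\eta_j\ \text{ on }G,\qquad|h_{j+1}-h_j\circ p_j|\le4\eta_j\ \text{ on }Y_{j+1}. \tag{9}$$

Define the compact polyhedra

$$T_j=\{(x,y)\in\Sigma\times Y_j:\ |x-h_j(y)|\le8\eta_j\}.$$

By (9) and $8\eta_{j+1}+4\eta_j\le8\eta_j$, the maps $f_L$ and $p_j$ induce maps

$$G_\Sigma\to T_L\to T_{L-1}\to\cdots\to T_1\to\Sigma, \tag{10}$$

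all of which preserve $x$. For nonempty $I\subseteq\{0,\ldots,L\}$, put

$$m(I)=\sum_{l\in I}m_l,\qquad\Sigma_I=\bigcap_{l\in I}\Sigma_l,\qquad T_j^I=T_j\cap(\Sigma_I\times Y_j).$$

Call $I$ *null at level $j$* if $m(I)>N_j$ or $\max I<j$. Informally, the codes in $I$ are then either too long or too coarse for that level.

**Lemma 4** *If $I$ is null at level $j$, then $H_{d-|I|}(T_j^I)=0$.*

*Proof.* The sets $\Lambda_l$ are finite and disjoint, so $\Sigma_I$ is empty or has dimension at most $d-|I|-m(I)$. If $m(I)>N_j$, then $\dim T_j^I<d-|I|$, and the claim follows.

Suppose that $\max I<j$. Then $\Lambda_l\subset\varepsilon_{j-1}\mathbb Z$ for all $l\in I$. Since $8\eta_j<\varepsilon_{j-1}/2$, we can define a continuous function $r:\mathbb R\to\mathbb R$ by

$$r(\xi)=\lambda\quad\text{if }\lambda\in\varepsilon_{j-1}\mathbb Z\text{ and }|\xi-\lambda|\le8\eta_j,$$

interpolating linearly elsewhere. It satisfies $|r(\xi)-\xi|\le8\eta_j$ and maps $[-8\eta_j,1+8\eta_j]$ into $[0,1]$. Apply $r$ coordinatewise, and consider the homotopy

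$$(x,y)\mapsto\big((1-t)x+t\,r(h_j(y)),\ y\big),\qquad0\le t\le1.$$

Its first component stays in $Q$ and within $8\eta_j$ of $h_j(y)$, by convexity. Every coordinate of $x$ lying in $\varepsilon_{j-1}\mathbb Z$ remains fixed. The homotopy therefore stays in $T_j^I$.

At $t=1$, the map factors through the projection of $T_j^I$ to $Y_j$. This image is a polyhedron of dimension at most $N_j\le d-L-2<d-|I|$. Hence the identity map of $H_{d-|I|}(T_j^I)$ is zero. ∎

### A.4 Extraction of the schedule

*Proof of Theorem 2(ii).* By Lemma 3 and (10), there is a class $\chi_L\in H_{d-1}(T_L)$ whose images $\chi_j\in H_{d-1}(T_j)$ are all nonzero.

Apply (F4) to the cover $T_j=\bigcup_lT_j^{\{l\}}$. A class in $H_{d-1}(T_j)$ is represented by a family of chains $a_I\in C_{d-|I|}(T_j^I)$, indexed by nonempty $I$, with

$$\partial a_I=\sum_{l\notin I}\pm\,a_{I\cup\{l\}}. \tag{11}$$

Let $\mathcal D$ be a collection of nonempty subsets of $\{0,\ldots,L\}$ that is closed under taking nonempty subsets. Say that a class is *carried by $\mathcal D$* if it has a representative with $a_I=0$ for all $I\notin\mathcal D$. The maps $T_{j+1}\to T_j$ preserve this property, because they preserve $x$.

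Suppose that $\chi_j$ is carried by $\mathcal D$, and that an inclusion-maximal member $I$ of $\mathcal D$ is null at level $j$. By (11), $a_I$ is a cycle. By Lemma 4, $a_I=\partial b$ for a chain $b$ in $T_j^I$. Subtract the total boundary of $b$ in the double complex, with the appropriate sign. This removes $a_I$, and otherwise changes only components indexed by proper subsets of $I$. Hence $\chi_j$ is carried by $\mathcal D\setminus\{I\}$.

Let $\mathcal D_{L+1}$ consist of all nonempty subsets. For $j=L,\ldots,1$, obtain $\mathcal D_j$ from $\mathcal D_{j+1}$ by deleting maximal members that are null at level $j$, one at a time, until no maximal member is null. By induction, $\chi_j$ is carried by $\mathcal D_j$. Since $\chi_1\ne0$, the collection $\mathcal D_1$ is not empty.

We have $\mathcal D_1\subseteq\cdots\subseteq\mathcal D_L$. Choose a maximal member $I_1$ of $\mathcal D_1$, and successively extend $I_j$ to a maximal member $I_{j+1}$ of $\mathcal D_{j+1}$. No $I_j$ is null at level $j$, so

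$$\max I_j\ge j\qquad\text{and}\qquad m(I_j)\le N_j.$$

Deleting the index 0 from every $I_j$ affects neither inequality. The result is a schedule satisfying (3). ■
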